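# Depth Can Replace Width: Single-Timescale Neural Actor-Critic Converges without a Convergent Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time analyses of single-timescale neural actor-critic (AC) usually show that a very wide critic tracks the value function. They need a nearly linear network and a well-conditioned optimal critic, and their bounds retain a value approximation error. We show that none of this is necessary when the stationary distribution depends smoothly on the policy and the state. We study average-reward AC on one Markovian trajectory in continuous spaces, with a residual critic of depth $K$ and any width $m\ge1$. With actor stepsize $\alpha$, the mean squared policy gradient over $T$ iterations is $\mathcal O(1/(\alpha T))+\mathcal O(1/(mK))$, uniformly over all bounded measurable rewards. The critic need not converge, stay close to its linearization, or be able to represent the value function. For smooth positive transition densities, one neuron per layer and depth $\mathcal O(1/\epsilon)$ give error $\epsilon$ after $\mathcal O(\epsilon^{-5/2})$ transitions, or $\widetilde{\mathcal O}(\epsilon^{-2})$ if the trajectory is thinned. The proof shows that the actor's bias telescopes along the path of the critic's output weights.

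## 1 Introduction

An actor-critic algorithm improves a policy using the temporal-difference (TD) error of a learned value function. In its single-timescale form, actor and critic are updated together with proportional stepsizes. Anonymous (n.d.) analyzed this algorithm with neural networks, Markovian sampling and continuous spaces. The resulting bound is $\widetilde{\mathcal O}(T^{-1/2})+\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app})$, where $\epsilon_{\rm app}$ is the error of the best critic. That work requires $m\gg K$. It leaves open the regime where depth matters, and the order of the dependence on depth.

The obstacle is that the usual proof makes the critic converge. Width is used to linearize the network, since nonlinear TD learning can diverge (Tsitsiklis & Van Roy, 1997). Assumptions 4.3–4.5 of Anonymous (n.d.) then supply a smooth target $\omega^*(\theta)$ and a restoring force toward it. One of them asks that $\|\widehat V(\omega)-\widehat V(\omega^*)\|\ge\lambda_1\|\omega-\omega^*\|$. At an interior $\omega^*$, taking the trace of the gradient Gram matrix gives
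$$\lambda_1^2\le \mathrm{vol}(\mathcal S)\sup_s\|\nabla_\omega\widehat V\|^2/\dim\omega .$$
For networks with bounded gradients, this constant therefore degenerates as the network grows.

We prove convergence of the actor without locating the critic at all. Table 1 summarizes the outcome.

**Table 1: Single-timescale AC with a TD critic**

| Reference | Critic | Conditioning assumption on critic | Residual error |
|---|---|---|---|
| Chen & Zhao (2023) | Linear | Yes | $\mathcal O(\epsilon_{\rm app})$ |
| Tian et al. (2023) | Wide network | Yes | $\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app})$ |
| Anonymous (n.d.) | Wide network | Yes | $\widetilde{\mathcal O}(m^{-1/2})+\mathcal O(\epsilon_{\rm app})$ |
| This paper, under Assumption 4.4 | Residual, **any width** | **No** | $\mathcal O(1/(mK))$ |

### 1.1 Main Contributions

- **An explicit depth order.** Theorem 4.7 covers every pair $(m,K)$, including $K\gg m=1$. Its constants and its admissible stepsize ratio are independent of both.

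- **No assumption on the value function or an optimal critic.** These are replaced by one condition on the stationary distribution. It holds for every smooth positive transition density, whatever the reward. The term $\epsilon_{\rm app}$ disappears. Proposition 4.9 shows that some smoothness is necessary for a uniform bound.

- **A proof without linearization.** The actor's bias is, up to a small error, a linear image of the increment of the critic's output weights. Averaging over layers lets one linear map work for all feasible hidden weights, even though the hidden states can move by order one. The bias then telescopes.

**Notation.** Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_\infty$ is the supremum norm. The norm $\|f\|_{C^q}$ is the largest supremum norm of a derivative of order at most $q$. For functions of the state it is taken on the ball of radius 2.

## 2 Preliminaries

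**Markov Decision Process.** The state space $\mathcal S$ is a Borel subset of the unit ball of $\mathbb R^d$, with a reference probability measure $\nu$. The action space is any standard Borel space. The transition kernel is $\mathcal P$, and the reward is measurable with $|r|\le1$. A policy $\pi_\theta(a|s)$, $\theta\in\mathbb R^{d_\theta}$, is a positive density with respect to a fixed measure.

Let $P_\theta$ be the induced transition operator on functions of the state. Let $\mu_\theta$ be its stationary law, and $\Pi_\theta f=\int f\,d\mu_\theta$. We write $\mathbb E_\theta$ for expectation over a tuple $O=(s,a,s')\sim\mu_\theta\otimes\pi_\theta\otimes\mathcal P$. The objective is $J(\theta)=\mathbb E_\theta[r(s,a)]$.

**Actor-Critic.** Identify $\mu_\theta$ with its $\nu$-density and define the *stationary score*
$$\psi_\theta(s)=\nabla_\theta\log\mu_\theta(s).$$
Fix any bounded $V$ and any scalar $\eta$, and let $\Delta(O)=r(s,a)-\eta+V(s')-V(s)$. Stationarity gives $\mathbb E_\theta\Delta=J(\theta)-\eta$. Both scores are bounded under our assumptions, so we may differentiate under the integral:
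$$\nabla J(\theta)=\mathbb E_\theta\big[\Delta(O)\,(\nabla\log\pi_\theta(a|s)+\psi_\theta(s))\big].\tag{1}$$
This is a form of the gradient formula of Morimura et al. (2010). AC uses only the first summand. Its bias is thus determined by the correlation of the TD error with $\psi_\theta$, however inaccurate $V$ is.

## 3 The Single-Timescale Residual Actor-Critic Algorithm

### 3.1 Parameterization of the Value Function and Policy

The critic has $K$ blocks of $m$ neurons and a residual stream of fixed dimension $n\ge1$. Put $N=mK$ and $h^{(0)}=0\in\mathbb R^n$. For $k=1,\dots,K$, let
$$\varphi^{(k)}=\sigma\big(W^{(k)}(s,h^{(k-1)},1)\big),\qquad h^{(k)}=h^{(k-1)}+N^{-1/2}U^{(k)}\varphi^{(k)},\tag{2}$$
where $W^{(k)}\in\mathbb R^{m\times(d+n+1)}$ and $U^{(k)}\in\mathbb R^{n\times m}$. Stack the hidden weights into a vector $v=(W,U)$, and the activations into $\varphi(v;s)\in\mathbb R^N$. The output is
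$$\widehat V(b,v;s)=\langle b,\varphi(v;s)\rangle .$$

Each block sees the state, as in D2RL (Sinha et al., 2020), and has a skip connection to the output, as in WaveNet (van den Oord et al., 2016). The policy may have any parameterization satisfying Assumption 4.3.

### 3.2 Algorithm Design

Fix a radius $R>0$. We call $(b,v)$ *feasible* if $\|b\|\le R$ and $\|v-v_0\|\le R$. Below, $\mathrm{proj}$ is the Euclidean projection onto the corresponding ball.

**Algorithm 1.** Input $\theta_0$, $v_0$, $b_0=0$, $\eta_0=0$, a state $s'_{-1}$, stepsizes $\beta$ and $\alpha=c\beta$, and an integer $\ell\ge0$. For $t=0,\dots,T-1$, write $V_t=\widehat V(b_t,v_t;\cdot)$ and do the following.

1. From $s'_{t-1}$, follow $\pi_{\theta_t}$ for $\ell$ steps to reach $s_t$.
2. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s'_t\sim\mathcal P(\cdot|s_t,a_t)$. Set $r_t=r(s_t,a_t)$.
3. $\delta_t=r_t-\eta_t+V_t(s'_t)-V_t(s_t)$.
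4. $\eta_{t+1}=\eta_t+\beta(r_t-\eta_t)$.
5. $b_{t+1}=\mathrm{proj}\big(b_t+\beta\delta_t\nabla_b\widehat V(b_t,v_t;s_t)\big)$.
6. $v_{t+1}=\mathrm{proj}\big(v_t+\beta\delta_t\nabla_v\widehat V(b_t,v_t;s_t)\big)$.
7. $\theta_{t+1}=\theta_t+\alpha\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t)$.

For $\ell=0$ this is the algorithm of Anonymous (n.d.), applied to the network (2), with output and hidden weights projected separately. Taking $\ell>0$ thins the trajectory and is optional.

## 4 Analysis of Single-Timescale Residual Actor-Critic

### 4.1 Assumptions

**Assumption 4.1 (Activation and initialization).** Both $\sigma$ and $\sigma'$ are Lipschitz, and $U_0=0$. The $N$ rows of $W_0$ are i.i.d., and one of the following holds.

(a) The rows are standard Gaussian. The activation is $C^3$ on $\mathbb R\setminus\{0\}$ with bounded third derivative. Its second derivative is integrable and has a nonzero jump at $0$.

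(b) The rows are multivariate Student with five degrees of freedom, and $\sigma$ is not affine.

Case (a) includes ELU and softsign. Case (b) includes tanh, sigmoid and GeLU.

**Assumption 4.2 (Uniform ergodicity).** There are $L<\infty$ and $\rho\in(0,1)$ such that $\|P_\theta^j-\Pi_\theta\|\le L\rho^j$ on bounded functions, for all $\theta$ and $j\ge0$.

**Assumption 4.3 (Smoothness of the policy).** The score $\nabla\log\pi_\theta(a|s)$ is bounded by $L$ and is $L$-Lipschitz in $\theta$.

These correspond to Assumptions 4.6 and 4.7(a,b) of Anonymous (n.d.). The next assumption is our only additional condition on the environment. It does not involve the reward. Let $q=2d+n+7$.

**Assumption 4.4 (Smooth stationary score).** The density $\mu_\theta(s)$ is positive and differentiable in $\theta$. Its score extends to the ball of radius 2 with
$$\|\psi_\theta\|_{C^q}\le L,\qquad \|\psi_\theta-\psi_{\theta'}\|_{C^q}\le L\|\theta-\theta'\|.$$

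Call $\mathcal P$ *$M$-regular* if every $\mathcal P(\cdot|s,a)$ has a $\nu$-density $p(\cdot|s,a)$ that extends to the ball of radius 2 with $p\ge1/M$ and $\|p(\cdot|s,a)\|_{C^q}\le M$.

**Proposition 4.5 (Generality of Assumption 4.4).** *If $\mathcal P$ is $M$-regular and Assumption 4.3 holds, then Assumptions 4.2 and 4.4 hold, after enlarging $L$.*

An example is $p(s'|s,a)\propto\exp(-\|s'-F(s,a)\|^2/\tau)$, with $\tau>0$ and any bounded measurable $F$. The drift, the policy and the reward may all be discontinuous in the state.

The next proposition contains everything that we use about the network. Fix a failure probability $\varsigma\in(0,1)$.

**Proposition 4.6 (One probe for all hidden weights).** *Under Assumption 4.1 there is $A=A(\sigma,d,n,R,\varsigma)\ge1$ such that, for all $m$ and $K$, the following hold with probability at least $1-\varsigma$ over $v_0$.*

*(a) For all feasible $v$ and $\|s\|\le1$, both $\varphi(v;s)$ and its Jacobian in $(v,s)$ have norm at most $A\sqrt N$.*

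*(b) There is a linear map $\mathsf B:C^q\to\mathbb R^N$, depending only on $v_0$, such that for all $f\in C^q$, all feasible $v$ and all $\|s\|\le1$,*
$$\|\mathsf Bf\|\le\frac{A\|f\|_{C^q}}{\sqrt N},\qquad \big|\langle\mathsf Bf,\varphi(v;s)\rangle-f(s)\big|\le\frac{A\|f\|_{C^q}}{\sqrt N}.\tag{3}$$

The features need not stay near their initial values. To see this, take $\|f\|_{C^q}\le R/A$ and $W=W_0$. Let the first row of $(U^{(1)},\dots,U^{(K)})$ be $\sqrt N\,\mathsf Bf$, and let the other rows vanish. These weights are feasible, and $h^{(K)}_1(s)=f(s)+\mathcal O(N^{-1/2})$. So hidden states can move by order one at any depth, while (3) continues to hold.

### 4.2 Finite-Time Analysis

We condition on an initialization as in Proposition 4.6. The constants $C$ and $c_0\le1$ depend only on $\sigma,d,n,R,\varsigma,L,\rho$, and on $M$ where regularity is assumed. The value of $C$ may change from line to line.

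**Theorem 4.7.** *Suppose Assumptions 4.1–4.4 hold. Let $\alpha=c\beta$ with $c\le c_0$ and $\beta\le c_0/N$. Suppose also that either*

*(i) $\beta\le N^{-2}$, or*

*(ii) $\mathcal P$ is $M$-regular and $(\ell+1)\rho^\ell\beta\le N^{-3/2}$.*

*Then, for every $m,K,T\ge1$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla J(\theta_t)\|^2+(\eta_t-J(\theta_t))^2\Big]\le C\Big(\frac1{\alpha T}+\frac1{mK}\Big).$$
*The same bound holds if Line 6 is replaced by any non-anticipating rule that keeps $v_t$ feasible and satisfies*
$$\|v_{t+1}-v_t\|\le AR\beta\sqrt N\,(1+|\delta_t|).\tag{4}$$

Line 6 satisfies (4) by Proposition 4.6(a). So do suitably clipped adaptive optimizers, steps on auxiliary losses, and adversarial updates. Condition (4) lets the hidden weights cross their whole ball in $\mathcal O(1/(\beta\sqrt N))$ steps, well within the actor's timescale $1/\alpha$.

**Corollary 4.8 (Sample complexity at fixed width).** *Suppose Assumptions 4.1 and 4.3 hold and $\mathcal P$ is $M$-regular. Fix $m$, for example $m=1$. A depth $K=\mathcal O(1/\epsilon)$ makes the left side of Theorem 4.7 at most $\epsilon$ after*

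- *$\mathcal O(\epsilon^{-5/2})$ transitions with $\ell=0$;*
- *$\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ transitions with $\ell=\mathcal O(\log(1/\epsilon))$.*

*Proof.* Take $c=c_0$, let $N\ge2C/\epsilon$ be of order $1/\epsilon$, and put $T=\lceil N/\alpha\rceil$. In the first case use $\beta=c_0N^{-3/2}$. In the second use $\beta=c_0/N$, and choose $\ell$ so that $(\ell+1)\rho^\ell\le N^{-1/2}$. ∎

The second choice has $\alpha,\beta\asymp T^{-1/2}$. It matches the rate of Anonymous (n.d.), with no approximation error. All constants are uniform over the reward. In contrast, feasible critics are $AR\sqrt N$-Lipschitz, so they cannot approximate value functions that oscillate much faster than this.

A residual term that depends on the size of the network cannot be avoided.

**Proposition 4.9 (Size and smoothness are needed).** *Let $d=1$. Fix $N$ and an initialization as in Proposition 4.6, and let $\alpha\to0$ with $\alpha T\to\infty$.*

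*(a) There is a $2$-regular problem on which $\liminf T^{-1}\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\ge C^{-1}N^{-q}$.*

*(b) If the derivative bounds are dropped and only $1/2\le p\le2$ is required, there is a problem on which this limit is at least $1/1600$.*

*Both problems use a fixed policy class satisfying Assumption 4.3.*

## 5 Conclusion and Discussion

Depth can replace width in single-timescale AC, with residual error $\mathcal O(1/(mK))$. The critic only has to keep its TD errors uncorrelated, over time, with the stationary score. A bounded output layer enforces this whether or not value learning succeeds.

The result has several limits. It concerns stationarity, and the architecture (2) rather than a plain multilayer perceptron. Its constants may grow rapidly with $d$, $n$ and $R$. Theorem 4.7 and Proposition 4.9 show that the worst-case residual error is polynomial in depth, but their exponents differ. We also do not know whether $\widetilde{\mathcal O}(\epsilon^{-2})$ is attainable without thinning.

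## References

Anonymous. Provable convergence of single-timescale neural actor-critic in continuous spaces. Manuscript under double-blind review, n.d.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020.

S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. Preprint, 2025.

X. Chen and L. Zhao. Finite-time analysis of single-timescale actor-critic. NeurIPS, 2023.

L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagrams. Preprint, 2025.

W. E, C. Ma, Q. Wang, and L. Wu. Analysis of the gradient descent algorithm for a deep neural network model with skip-connections. Preprint, 2019.

I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

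V. Konda and J. Tsitsiklis. Actor-critic algorithms. NeurIPS, 1999.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters, and K. Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 2010.

A. Naskar and V. Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.

A. Olshevsky and B. Gharesifard. A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.*, 2023.

H. Settai, T. Kozuno, and S. Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014, 2026.

S. Sinha, H. Bharadhwaj, A. Srinivas, and A. Garg. D2RL: Deep dense architectures in reinforcement learning. Preprint, 2020.

S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.*, 2017.

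R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

H. Tian, A. Olshevsky, and Y. Paschalidis. Convergence of actor-critic with multi-layer neural networks. NeurIPS, 2023.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.

A. van den Oord et al. WaveNet: A generative model for raw audio. Preprint, 2016.

Y. Wang, Y. Wang, Y. Zhou, and S. Zou. Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. ICML, 2024.

# Appendix

## A Related Work

**AC methods.** Olshevsky & Gharesifard (2023), Chen & Zhao (2023), Tian et al. (2023) and Anonymous (n.d.) couple the policy gradient with the distance to a target critic. Our final step follows their small-gain approach, but no such distance appears in it. Hamza & Chen (2026) obtain $\epsilon^{-2}$ complexity for a single-loop method. Naskar & Aggarwal (2026) obtain order-optimal results using multilevel estimators and a critic in the neural tangent regime. Settai et al. (2026) treat two-layer mean-field TD under a stability condition, for population dynamics in continuous time.

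**Compatible critics.** The idea that a critic need only be correct in certain directions is due to Sutton et al. (1999) and Konda & Tsitsiklis (1999). Wang et al. (2024) use it to remove critic approximation error from finite-time bounds. Those critics are linear in features built from the policy. Ours is a nonlinear state-value network that uses no policy features, and the algorithm never computes $\psi_\theta$. The energy estimate in Section F.1 is related to the boundedness argument of Brandfonbrener & Bruna (2020) for homogeneous networks.

**Depth and technical tools.** In supervised learning, E et al. (2019) and Chizat (2025) show that residual depth can act as width. Case (b) of Lemma C.2 is a ridgelet construction (Sonoda & Murata, 2017). Lemma C.3 uses the Poisson equation method (Benveniste et al., 1990). Subtracting an averaged error from the iterate, as in Section F.3, is a known device; see Chandak (2025).

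## B Additional Notations

Let $\mathcal F_t$ be the history before iteration $t$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t$. Put
$$O_t=(s_t,a_t,s_t'),\qquad y_t=\eta_t-J(\theta_t),\qquad \Delta_t(O)=r(s,a)-\eta_t+V_t(s')-V_t(s).$$
Thus $\delta_t=\Delta_t(O_t)$. The updates, Proposition 4.6(a) and (4) give $|\eta_t|\le1$ and
$$\begin{gathered}\|V_t\|_\infty+\|\Delta_t\|_\infty\le C\sqrt N,\qquad \|\theta_{t+1}-\theta_t\|\le C\beta|\delta_t|,\\ \|V_{t+1}-V_t\|_\infty+\|\Delta_{t+1}-\Delta_t\|_\infty\le C\beta N(1+|\delta_t|).\end{gathered}\tag{5}$$

For a random sequence $x$, define its root mean square and its exponential average by
$$\|x\|_T^2=\frac1T\sum_{t<T}\mathbb E\|x_t\|^2,\qquad(\mathcal Lx)_t=\beta\sum_{j<t}(1-\beta)^{t-1-j}x_j .$$
The operator $\mathcal L$ preserves inequalities and has three further properties.

- **(L1)** $\|\mathcal Lx\|_T\le\|x\|_T$, by Jensen's inequality.
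- **(L2)** If $x$ is a martingale difference sequence, then $\|\mathcal Lx\|_T\le\sqrt\beta\,\|x\|_T$, by orthogonality.
- **(L3)** If $x_t=\chi_t-\chi_{t+1}$, then $\|(\mathcal Lx)_t\|\le2\beta\sup_j\|\chi_j\|$, by summation by parts.

The actor's gradient error is
$$e_t=\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t)-\nabla J(\theta_t).$$
We will bound the four finite quantities
$$D=1+\|\delta\|_T,\qquad X=\|\mathcal Le\|_T,\qquad G=\|\nabla J(\theta_\cdot)\|_T,\qquad Y=N^{-1/2}+\|y\|_T .$$

## C Preliminary Lemmas

**Lemma C.1 (Perturbation of the chain).** *Under Assumptions 4.2 and 4.3, the map $\theta\mapsto P_\theta^j-\Pi_\theta$ is $C(j+1)\rho^j$-Lipschitz. The map $\theta\mapsto\mu_\theta\otimes\pi_\theta$ has a bounded Lipschitz derivative in total variation. In particular, $\nabla J$ is bounded and Lipschitz.*

**Lemma C.2 (Integral representation).** *Let $\bar d=d+n$, and let $w$ be distributed as a row of $W_0$. Fix a ball $\mathcal Z\subset\mathbb R^{\bar d}$ centered at $0$. For every smooth $F$ supported in $\mathcal Z$, there is a function $g$ with $\|g\|_\infty\le C_{\mathcal Z}\|F\|_{C^{\bar d+6}}$ and*
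$$\mathbb E\big[g(w)\,\sigma(w\cdot(z,1))\big]=F(z)\qquad(z\in\mathcal Z).$$

Call a sequence of $\mathcal F_t$-measurable, possibly vector-valued functions $H_t(O)$ *admissible* if
$$\|H_t(O)\|\le C(1+|\Delta_t(O)|),\qquad\|H_{t+1}-H_t\|_\infty\le C\beta N(1+|\delta_t|).$$
Write $\bar H_t=\mathbb E_{\theta_t}H_t(O)$, with the function $H_t$ held fixed.

**Lemma C.3 (Markovian noise).** *Under the hypotheses of Theorem 4.7, every admissible sequence has a decomposition*
$$H_t(O_t)-\bar H_t=\xi_t+\chi_t-\chi_{t+1}+\varepsilon_t,\tag{6}$$
*where $\xi$ is a martingale difference sequence and*
$$\sqrt\beta\,\|\xi\|_T\le\frac{CD}{\sqrt N},\qquad\|\chi_t\|\le C\sqrt N,\qquad\|\varepsilon_t\|\le\frac{C(1+|\delta_t|)}{\sqrt N}.$$
*Consequently,*
$$\big\|\mathcal L\big(H_\cdot(O_\cdot)-\bar H\big)\big\|_T\le CD/\sqrt N.\tag{7}$$

## D Proof of Propositions

**Proof of Proposition 4.5.** The minorization $\mathcal P\ge\nu/M$ gives Assumption 4.2 by Doeblin's argument. The stationary density is
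$$\mu_\theta(s')=\int p(s'|s,a)\,(\mu_\theta\otimes\pi_\theta)(ds,da).$$
The right side applies a bounded linear map from finite signed measures to $C^q$. By Lemma C.1, both $\mu_\theta$ and $\nabla_\theta\mu_\theta$ are therefore bounded and Lipschitz in $\theta$ as elements of $C^q$. Since $\mu_\theta\ge1/M$, the same is true of their quotient $\psi_\theta$. ∎

**Proof of Proposition 4.6.**

**Step 1: bounds on the network.** By Markov's inequality, $\sum_k\|W_0^{(k)}\|_F^2\le CN$ with probability at least $1-\varsigma/2$. On this event, for feasible $v$, put
$$\mathsf w_k=\sqrt m+\|W^{(k)}\|_F,\qquad \mathsf a_k=N^{-1/2}\|U^{(k)}\|_F\,\mathsf w_k .$$
Then $\sum_k\mathsf w_k^2\le CN$, and Cauchy–Schwarz gives $\sum_k\mathsf a_k\le C$. Since $\sigma$ is Lipschitz,
$$\|\varphi^{(k)}\|\le C\mathsf w_k(1+\|h^{(k-1)}\|),\qquad\|h^{(k)}-h^{(k-1)}\|\le C\mathsf a_k(1+\|h^{(k-1)}\|).$$
The discrete Gronwall inequality yields a deterministic constant $\bar h$ such that
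$$\sum_k\|h^{(k)}-h^{(k-1)}\|\le\bar h.\tag{8}$$
Hence $\|\varphi\|\le C\sqrt N$.

Now differentiate in a unit direction $(\dot W,\dot U,\dot s)$. This gives
$$\|\dot\varphi^{(k)}\|\le C\big(\|\dot W^{(k)}\|_F+\mathsf w_k(1+\|\dot h^{(k-1)}\|)\big),$$
$$\|\dot h^{(k)}\|\le(1+C\mathsf a_k)\|\dot h^{(k-1)}\|+C\mathsf a_k+\frac{C}{\sqrt N}\big(\|\dot U^{(k)}\|_F\mathsf w_k+\|U^{(k)}\|_F\|\dot W^{(k)}\|_F\big).$$
The additive terms have bounded sum over $k$. Thus $\|\dot h^{(k)}\|\le C$ and $\|\dot\varphi\|\le C\sqrt N$, proving (a).

**Step 2: construction of the probe.** Multiply $f$ by a fixed smooth cutoff that equals one on the unit ball and is supported in the ball of radius 2. Expand the product in a real Fourier series on $(-\pi,\pi)^d$. On the unit ball this gives
$$f=\sum_{j\in\mathbb Z^d}c_j(f)\,\mathsf e_j,\qquad |c_j(f)|\le C\|f\|_{C^q}(1+\|j\|)^{-q},$$
where each $\mathsf e_j$ is a sine or cosine of frequency $j$.

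Apply Lemma C.2 to $\mathsf e_j(s)$ times a fixed cutoff equal to one on $\mathcal Z_0=\{(s,h):\|s\|\le1,\|h\|\le\bar h\}$. We obtain $g_j$ with $\|g_j\|_\infty\le C(1+\|j\|)^{\bar d+6}$ and
$$\mathbb E\big[g_j(w)\,\sigma(w\cdot(s,h,1))\big]=\mathsf e_j(s)\qquad\text{for all }(s,h)\in\mathcal Z_0.\tag{9}$$
The right side does not depend on $h$.

List the rows of $W_0$ as $w_1,\dots,w_N$, block by block, and define
$$(\mathsf Bf)_i=N^{-1}\sum_jc_j(f)\,g_j(w_i).$$
Since $q-\bar d-6=d+1$, we have $|(\mathsf Bf)_i|\le C\|f\|_{C^q}/N$. This proves the first inequality in (3).

**Step 3: averaging over layers.** Define the centered partial sums
$$S_{j,k}(s,h)=\sum_{i\le km}\big[g_j(w_i)\sigma(w_i\cdot(s,h,1))-\mathsf e_j(s)\big],$$
and put $\Xi_j=\max_{k\le K}\sup_{\mathcal Z_0}\big(|S_{j,k}|+\|\nabla_hS_{j,k}\|\big)$. We claim that
$$\mathbb E\,\Xi_j\le C\|g_j\|_\infty\sqrt N.\tag{10}$$

Both $S_{j,k}$ and each coordinate of $\nabla_hS_{j,k}$ are centered partial sums of terms $\gamma(w_i)\,\phi(w_i\cdot(s,h,1))$. Here $\phi\in\{\sigma,\sigma'\}$ is Lipschitz and $|\gamma(w)|\le\|g_j\|_\infty(1+\|w\|)$. Symmetrize with independent random signs $\epsilon_i$, and split off the constant $\phi(0)$.

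We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). For a bounded set $\mathcal T\subset\mathbb R^N$ and 1-Lipschitz maps $\phi_i$ vanishing at zero, it states that
$$\mathbb E\sup_{x\in\mathcal T}\Big|\sum_i\epsilon_i\phi_i(x_i)\Big|\le2\,\mathbb E\sup_{x\in\mathcal T}\Big|\sum_i\epsilon_ix_i\Big|.$$
Write $\gamma_i=\gamma(w_i)$ and omit the indices with $\gamma_i=0$. Apply the principle conditionally on the rows, with
$$x_i=\gamma_i\,w_i\cdot(s,h,1)\,\mathbf 1_{i\le km},\qquad \phi_i(x)=\gamma_i\big(\phi(x/\gamma_i)-\phi(0)\big)/\mathrm{Lip}(\phi).$$
The expected supremum is then at most $C\,\mathbb E\max_k\|\sum_{i\le km}\epsilon_i\gamma_i\,(1,w_i)\|$. Doob's inequality and $\mathbb E\|w\|^4<\infty$ give (10).

By (10) and Markov's inequality, with probability at least $1-\varsigma/2$,
$$\sum_j(1+\|j\|)^{-q}\,\Xi_j\le C\sqrt N.\tag{11}$$

**Step 4: evaluation along the hidden path.** Fix any feasible $v$ and any $s$, and keep their actual hidden path $h^{(k)}$. In $\langle\mathsf Bf,\varphi(v;s)\rangle$, replace each row of $W$ by its initial value while leaving that path unchanged. By Cauchy–Schwarz, this changes the sum by at most $CR\|f\|_{C^q}/\sqrt N$. The new sum differs from $f(s)$ by
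$$\frac1N\sum_jc_j(f)\sum_{k=1}^K(S_{j,k}-S_{j,k-1})(s,h^{(k-1)}).$$
Summation by parts turns the inner sum into
$$S_{j,K}(s,h^{(K-1)})+\sum_{k<K}\big[S_{j,k}(s,h^{(k-1)})-S_{j,k}(s,h^{(k)})\big].$$
By (8), its absolute value is at most $(1+\bar h)\Xi_j$. This bound is deterministic, so the path may depend on all the random rows. Now (11) proves (3). ∎

**Proof of Proposition 4.9.** Take $\mathcal S=[0,1]$ and actions in $[0,2\pi)$, both with uniform reference measures. Put $j=\lceil7AR\sqrt N\rceil$ and $\mathsf e(s)=\cos(2\pi js)$. For $0<\kappa\le1/2$, let
$$\pi_\theta(a|s)=1+\tfrac12\cos(a-\theta),\quad p(s'|s,a)=1+\kappa\sin(a)\,\mathsf e(s'),\quad r=\tfrac12\big(\kappa\cos a+\mathsf e(s)\big).$$
Then $\mu_\theta=1+\frac\kappa4\sin(\theta)\,\mathsf e$, and hence
$$J'(\theta)=\tfrac\kappa{16}(\cos\theta-2\sin\theta).$$

Every feasible critic is $AR\sqrt N$-Lipschitz, so integration by parts gives $|\int V_t\,\mathsf e|\le1/40$. Therefore
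$$\mathbb E_t[\theta_{t+1}-\theta_t]=\alpha\Big(-\frac\kappa8\sin\theta_t+\frac\kappa4\cos\theta_t\int V_t\,\mathsf e\Big)=-\frac{\alpha\kappa}8(\sin\theta_t+\iota_t),$$
with $|\iota_t|\le1/20$. Taylor's formula and $|\delta_t|\le C\sqrt N$ give
$$\mathbb E_t\cos\theta_{t+1}\ge\cos\theta_t+\frac{\alpha\kappa}{16}\Big(\sin^2\theta_t-\frac1{400}\Big)-C\alpha^2N.$$
Summing over $t$ shows that $\limsup\|\sin\theta_\cdot\|_T\le1/20$. Consequently,
$$\liminf G\ge\frac\kappa{16}\Big(\sqrt{399/400}-\frac1{10}\Big)\ge\frac\kappa{20}.$$
Choose $\kappa=\frac12(2\pi j)^{-q}$ for (a), and $\kappa=\frac12$ for (b). ∎

## E Proof Sketch

By (1), the actor's bias comes from $\delta_t\psi_{\theta_t}(s_t)$. By (3), this is approximately a matrix of norm $\mathcal O(N^{-1/2})$ applied to $\delta_t\varphi(v_t;s_t)$. That vector is the update direction of the output weights. Since these weights remain in a ball, their increments cancel over time, except for what the projection removes.

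Step 1 bounds the removed amount and the TD error. Step 2 deduces that the time-averaged gradient error is small. Step 3 turns this into an ascent inequality. Step 4 bounds the reward estimator and closes the system.

## F Proof of Main Theorem

We may assume $\beta T\ge1$, because the left side of the theorem is bounded by a constant.

### F.1 Step 1: Energy of the output weights

Let $\tilde b_{t+1}=b_t+\beta\delta_t\varphi(v_t;s_t)$, and let $\lambda_t=\|\tilde b_{t+1}-b_{t+1}\|/\beta$. If the projection is active, then $\|\tilde b_{t+1}\|=R+\beta\lambda_t$. In either case,
$$\|\tilde b_{t+1}\|^2\ge\|b_{t+1}\|^2+2R\beta\lambda_t .$$
Choose $c_0$ so that $\beta A^2N\le1/8$, and define
$$E_t(O)=2\Delta_t(O)V_t(s)+\tfrac14\Delta_t(O)^2 .$$
Expanding $\|\tilde b_{t+1}\|^2$ and using $\langle b_t,\varphi(v_t;s_t)\rangle=V_t(s_t)$ gives
$$2R\lambda_t+\tfrac18\delta_t^2\le\beta^{-1}\big(\|b_t\|^2-\|b_{t+1}\|^2\big)+E_t(O_t).\tag{12}$$

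We first bound the stationary mean $\bar E_t$. Write $\theta=\theta_t$ and $\mathsf d=V_t(s')-V_t(s)$. The true differential value function $V_\theta$ is bounded by Assumption 4.2. Stationarity and the Bellman equation give
$$2\mathbb E_\theta[\mathsf d\,V_t(s)]=-\mathbb E_\theta\mathsf d^2,$$
$$\mathbb E_\theta[(r-J(\theta))V_t(s)]=\mathbb E_\theta[(V_\theta(s)-V_\theta(s'))V_t(s)]=\mathbb E_\theta[V_\theta(s')\,\mathsf d].$$
Also $\Delta_t^2/4\le2+\mathsf d^2/2$. Hence
$$\bar E_t\le2-\tfrac12\mathbb E_\theta\mathsf d^2+C\,\mathbb E_\theta|\mathsf d|+2|y_t|\|V_t\|_\infty\le C(1+\sqrt N|y_t|).\tag{13}$$

By (5), the sequence $E_t/\sqrt N$ is admissible. Insert its decomposition (6) into (12). The remainder satisfies
$$\sqrt N|\varepsilon_t|\le C(1+|\delta_t|)\le C+\delta_t^2/16.$$
Now average over $t$ and take expectations. The martingale term vanishes. The telescoping terms contribute at most $R^2/(\beta T)+CN/T\le C$, because $\beta N\le1\le\beta T$. We obtain
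$$D^2\le C\sqrt N\,Y.\tag{14}$$
Since $D\ge1$, this also gives $D\le C\sqrt N\,Y$.

Next, apply $\mathcal L$ to (12) and drop the term $\delta_t^2/8$. Use (L3) for the difference of squared norms, (13) and (L1) for $\bar E_t$, and (7) for the fluctuation. Since $\lambda_t\ge0$,
$$\|\mathcal L\lambda\|_T\le C\big(1+\sqrt N\|y\|_T+D\big)\le C\sqrt N\,Y.\tag{15}$$

### F.2 Step 2: Telescoping of the actor's bias

Let $H_t(O)=\Delta_t(O)\big(\nabla\log\pi_{\theta_t}(a|s)+\psi_{\theta_t}(s)\big)$. This sequence is admissible by (5) and Assumptions 4.3–4.4. By (1), its stationary mean is $\bar H_t=\nabla J(\theta_t)$. Thus
$$e_t=\big(H_t(O_t)-\bar H_t\big)-\delta_t\psi_{\theta_t}(s_t).\tag{16}$$

Let $B_t$ be the $d_\theta\times N$ matrix whose rows are obtained by applying $\mathsf B$ to the coordinates of $\psi_{\theta_t}$. Testing against unit vectors in (3), and using Assumption 4.4, gives
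$$\|B_t\|\le\frac C{\sqrt N},\qquad\|B_{t+1}-B_t\|\le\frac{C\beta|\delta_t|}{\sqrt N},\qquad\|\psi_{\theta_t}-B_t\varphi(v_t;\cdot)\|_\infty\le\frac C{\sqrt N}.$$
The second bound has no term from the movement of $v_t$, because $\mathsf B$ does not depend on $v_t$.

Since $\delta_t\varphi(v_t;s_t)=(\tilde b_{t+1}-b_t)/\beta$, the following identity holds on every sample path:
$$\begin{aligned}\delta_t\psi_{\theta_t}(s_t)={}&\underbrace{\delta_t\big(\psi_{\theta_t}(s_t)-B_t\varphi(v_t;s_t)\big)}_{I_1}+\underbrace{\beta^{-1}B_t(\tilde b_{t+1}-b_{t+1})}_{I_2}\\&+\underbrace{\beta^{-1}(B_{t+1}b_{t+1}-B_tb_t)}_{I_3}+\underbrace{\beta^{-1}(B_t-B_{t+1})b_{t+1}}_{I_4}.\end{aligned}$$
We bound the exponential average of each term.

- The terms $I_1$ and $I_4$ have norm at most $C|\delta_t|/\sqrt N$. By (L1), they contribute at most $CD/\sqrt N$.
- The term $I_2$ has norm at most $C\lambda_t/\sqrt N$. By (15), it contributes at most $CY$.
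- The term $I_3$ contributes at most $C/\sqrt N$, by (L3).

The first term of (16) is bounded by (7). Since $D\le C\sqrt N\,Y$, we conclude that
$$X\le CY.\tag{17}$$

### F.3 Step 3: Policy gradient norm analysis

Write $\bar e=\mathcal Le$ and define $\vartheta_t=\theta_t-c\,\bar e_t$. From $\bar e_{t+1}-\bar e_t=\beta(e_t-\bar e_t)$ and $\alpha=c\beta$, we get
$$\vartheta_{t+1}-\vartheta_t=\alpha\big(\nabla J(\theta_t)+\bar e_t\big)=\alpha\big(\nabla J(\vartheta_t)+e'_t\big),\tag{18}$$
where $\|e_t'\|\le C\|\bar e_t\|$ by Lemma C.1.

Choose $c_0$ so that $\alpha\,\mathrm{Lip}(\nabla J)\le1$. Smoothness of $J$ then gives
$$J(\vartheta_{t+1})\ge J(\vartheta_t)+\frac\alpha2\big(\|\nabla J(\vartheta_t)\|^2-\|e_t'\|^2\big).$$
Sum over $t$, use $|J|\le1$, and replace $\vartheta_t$ by $\theta_t$ in the gradient. This yields
$$G\le C\big((\alpha T)^{-1/2}+X\big).\tag{19}$$

### F.4 Step 4: Reward estimation and the interconnected system

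Line 4 says that $\eta=\mathcal Lr$, where $r$ denotes the sequence $(r_t)$. Put $z_t=J(\vartheta_t)-(\mathcal LJ(\vartheta_\cdot))_t$. Then
$$y=\mathcal L\big(r-J(\theta_\cdot)\big)+\mathcal L\big(J(\theta_\cdot)-J(\vartheta_\cdot)\big)+\big(J(\vartheta_\cdot)-J(\theta_\cdot)\big)-z.$$
The reward is admissible, so the first term has norm at most $CD/\sqrt N$ by (7). The next two terms have norm at most $CcX$. The last term satisfies $|z_0|\le1$ and
$$z_{t+1}=(1-\beta)z_t+J(\vartheta_{t+1})-J(\vartheta_t).$$
By (18) and (L1), $\|z\|_T\le(\beta T)^{-1/2}+Cc(G+X)$. Altogether,
$$Y\le CD/\sqrt N+(\beta T)^{-1/2}+Cc\,(G+X).\tag{20}$$

**Proof of Theorem 4.7.** By (14) and Young's inequality, the first term on the right of (20) is at most
$$CN^{-1/4}Y^{1/2}\le Y/4+CN^{-1/2}.$$
By (17) and (19), the last term is at most $C(\beta T)^{-1/2}+CcY$. None of the constants depends on $c\le1$. We may therefore choose $c_0$ so that this final multiple of $Y$ is at most $Y/4$. Then
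$$Y\le C\big(N^{-1/2}+(\beta T)^{-1/2}\big).$$
Substituting into (17) and (19) gives
$$G\le C\big(N^{-1/2}+(\alpha T)^{-1/2}\big).$$
Squaring both bounds proves the theorem. Line 6 was used only through feasibility and (4), which proves the final assertion as well. ∎

## G Proof of Preliminary Lemmas

**Proof of Lemma C.1.** Assumption 4.3 gives $\pi_{\theta'}/\pi_\theta\le e^{L\|\theta'-\theta\|}$. It follows that $\theta\mapsto\pi_\theta(\cdot|s)$ has derivative $\pi_\theta\nabla\log\pi_\theta$ in total variation. This derivative is bounded and Lipschitz, uniformly in $s$. The same therefore holds for $P_\theta$ in operator norm.

Let $Z_\theta=\sum_{j\ge0}(P_\theta^j-\Pi_\theta)$. Since $(I-P_\theta)Z_\theta=I-\Pi_\theta$,
$$\mu_{\theta'}-\mu_\theta=\mu_{\theta'}(P_{\theta'}-P_\theta)Z_\theta.\tag{21}$$
Thus $\Pi_\theta$ is Lipschitz.

For $j\ge1$ we have $P_\theta^j-\Pi_\theta=(P_\theta-\Pi_\theta)^j$. Telescoping the difference of two such powers gives $j$ terms, each of norm at most $C\rho^j\|\theta-\theta'\|$. This proves the first claim and shows that $Z_\theta$ is Lipschitz.

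Finally, (21) gives $\nabla\mu_\theta=\mu_\theta(\nabla P_\theta)Z_\theta$, which is bounded and Lipschitz. The product rule completes the proof. ∎

**Proof of Lemma C.2.** Write $w=(u,\kappa)\in\mathbb R^{\bar d}\times\mathbb R$, and let $\varrho$ be its density. It suffices to find $\Gamma$ such that
$$\int\Gamma(u,\kappa)\,\sigma(u\cdot z+\kappa)\,du\,d\kappa=F(z)\quad(z\in\mathcal Z),\qquad|\Gamma|\le C\|F\|_{C^{\bar d+6}}\,\varrho .$$
We then take $g=\operatorname{Re}\Gamma/\varrho$. Hats denote Fourier transforms, with $\widehat F(\xi)=\int F(z)e^{-i\xi\cdot z}dz$.

**Case (a).** We first solve the problem in one dimension. Let $\mathsf j\ne0$ be the jump of $\sigma''$. For bounded, compactly supported $\Phi$,
$$(\Phi*\sigma)'''=\mathsf j\,\Phi+\Phi*\sigma'''_{\rm reg},$$
where $\sigma'''_{\rm reg}$ is the bounded pointwise third derivative. On a sufficiently short interval $I=[-\tau_0,\tau_0]$, this operator is invertible on $L^\infty(I)$ by a Neumann series.

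So each $f\in W^{3,\infty}(I)$ determines a unique $\Phi_f\in L^\infty(I)$ for which $\mathsf Pf=f-\Phi_f*\sigma$ is a polynomial of degree at most two on $I$. The map $\mathsf P$ is a bounded projection onto these polynomials.

We claim that $\Phi\mapsto\mathsf P(\Phi*\sigma)$, for $\Phi\in C_c^\infty(\mathbb R)$, is onto this polynomial space. Otherwise, some nonzero functional composed with $\mathsf P$ gives a nonzero distribution $\Lambda$, supported in $I$, that annihilates every $\Phi*\sigma$. It then annihilates every translate of $\Phi*\sigma''$. Hence
$$\widehat\Lambda(-\xi)\,\widehat{\sigma''}(\xi)=0\qquad\text{for all }\xi.$$
The first factor is a nonzero entire function. The second is continuous and not identically zero. This is a contradiction.

By the claim, each of $1,x,x^2$ equals $\Phi*\sigma$ on $I$ for some bounded, compactly supported $\Phi$. Consequently there is a linear map $f\mapsto\Psi_f$ such that $\Psi_f*\sigma=f$ on $I$, the support of $\Psi_f$ lies in a fixed compact interval, and $\|\Psi_f\|_\infty\le C\|f\|_{W^{3,\infty}}$.

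Next, Fourier inversion in polar coordinates writes $F(z)$ as an average of $F_{\mathbf n}(\mathbf n\cdot z)$ over unit vectors $\mathbf n$, where
$$F_{\mathbf n}(x)=C_{\bar d}\operatorname{Re}\int_0^\infty\widehat F(\tau\mathbf n)\,e^{i\tau x}\,\tau^{\bar d-1}d\tau,\qquad\|F_{\mathbf n}\|_{C^3}\le C\|F\|_{C^{\bar d+4}}.$$
Choose a compact spherical shell $\mathcal U$, excluding the origin, so small that $u\cdot z\in I$ for $u\in\mathcal U$ and $z\in\mathcal Z$. Put $f_u(x)=F_{u/\|u\|}(x/\|u\|)$ and
$$\Gamma(u,\kappa)=\mathbf 1_{\mathcal U}(u)\,\Psi_{f_u}(-\kappa)/\mathrm{vol}(\mathcal U).$$
This function represents $F$. It is bounded by $C\|F\|_{C^{\bar d+4}}$ and supported in a fixed compact set, on which the Gaussian density is bounded below.

**Case (b).** A non-affine Lipschitz function is not a polynomial, so its distributional Fourier transform is not supported at the origin. We may therefore choose $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\sigma\widehat\phi=(2\pi)^{-\bar d}$. Define
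$$\Gamma(u,\kappa)=\int\widehat F(\tau u)\,|\tau|^{\bar d}\phi(\tau)\,e^{-i\tau\kappa}\,d\tau .$$

Let $k=\bar d+6$. Because $F$ is supported in $\mathcal Z$, every derivative of $\widehat F$ of order at most $k$ is bounded by $C\|F\|_{C^k}(1+\|\xi\|)^{-k}$. This bounds $(1+\|u\|)^k|\Gamma|$. Integrating by parts $k$ times in $\tau$ likewise bounds $|\kappa|^k|\Gamma|$. Hence
$$|\Gamma(w)|\le C\|F\|_{C^k}(1+\|w\|)^{-k}\le C\|F\|_{C^k}\,\varrho(w).$$
In particular, the representation integral converges absolutely.

Substitute $x=u\cdot z+\kappa$. Fourier inversion gives
$$\int\Gamma(u,x-u\cdot z)\,du=(2\pi)^{\bar d}F(z)\,\widehat\phi(x).$$
Integrating against $\sigma(x)$ yields $F(z)$. ∎

**Proof of Lemma C.3.** Abbreviate $P_t=P_{\theta_t}$ and $\Pi_t=\Pi_{\theta_t}$. Let $f_t(s)$ be the mean of $H_t(s,a,s')$ given $s$ under $\pi_{\theta_t}$, and define
$$Q_t=\sum_{j\ge0}\big(P_t^{\ell+j(\ell+1)}-\Pi_t\big)f_t .$$
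Then $Q_t-P_t^{\ell+1}Q_t=P_t^\ell f_t-\bar H_t$. Therefore (6) holds with
$$\chi_t=Q_t(s'_{t-1}),\qquad\varepsilon_t=(Q_{t+1}-Q_t)(s'_t),$$
$$\xi_t=H_t(O_t)+Q_t(s_t')-\mathbb E_t\big[H_t(O_t)+Q_t(s'_t)\big].$$

By admissibility, (5) and Assumption 4.2, we have $\|H_t\|_\infty+\|Q_t\|_\infty\le C\sqrt N$. This bounds $\chi_t$. Lemma C.1 gives
$$\begin{aligned}\|\varepsilon_t\|&\le C(\ell+1)\rho^\ell\big(\|H_{t+1}-H_t\|_\infty+\sqrt N\|\theta_{t+1}-\theta_t\|\big)\\&\le C(\ell+1)\rho^\ell\beta N(1+|\delta_t|).\end{aligned}$$
Under either (i) or (ii), this is at most $C(1+|\delta_t|)/\sqrt N$.

It remains to bound $\xi$. Under (i), $\sqrt\beta\|\xi_t\|\le C\sqrt{\beta N}\le C/\sqrt N$.

Under (ii), put $\mathsf s_t^2=\mathrm{Var}_\nu(V_t)$. Conditionally on $\mathcal F_t$, $s_t$ and $a_t$, the TD error is $V_t(s_t')$ plus a constant. Since $p\ge1/M$,
$$\mathsf s_t^2\le M\,\mathbb E_t\delta_t^2 .$$
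Since $p\le M$ and $|\Delta_t(O)|\le2+|V_t(s')-V_t(s)|$,
$$\|f_t\|_{L^2(\nu)}\le C(1+\mathsf s_t),\qquad\|P_tf_t\|_\infty\le M\|f_t\|_{L^2(\nu)} .$$
Assumption 4.2 gives $\|Q_t(s)\|\le\|f_t(s)\|+C\|P_tf_t\|_\infty$. The conditional density of $s'_t$ is at most $M$. Combining these bounds,
$$\mathbb E_t\|\xi_t\|^2\le C\big(1+\mathbb E_t\delta_t^2+\mathsf s_t^2\big)\le C\big(1+\mathbb E_t\delta_t^2\big).$$
As $\beta\le1/N$, we again obtain $\sqrt\beta\|\xi\|_T\le CD/\sqrt N$.

Finally, (7) follows by applying (L2), (L3) and (L1) to the three parts of (6), using $\beta\sqrt N\le N^{-1/2}$. ∎
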